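# Counting Minimal Filling Architectures for Polynomial Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once the depth, the activation degree, and the input and output widths of a polynomial neural network are fixed, there are finitely many minimal filling architectures. We ask how many. For two inputs, one output, and any fixed activation degree $r\geq2$, we show that the number at depth $L$ is $r^{\Theta(L^2)}$. The number with at most $2N$ weights, where $N$ is the ambient dimension, is $r^{3L^2/8+O(L\log L)}$. The proof rests on a dimension theorem: for a large family of architectures with exponentially wide layers, the defect is at most a power of $\log N$, even at the filling threshold.

## 1. Polynomial Neural Networks and the Counting Question

The functions computed by a neural network with polynomial activation form a semialgebraic set, and its dimension measures the expressivity of the network [KTB, KLW, MSMTK]. This article concerns the architectures that reach full dimension with no neuron to spare. We recall the definitions and then state our question.

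**Definition 1.1.** A **polynomial neural network** with **activation degree** $r$, **depth** $L$, and **architecture** $\mathbf d=(d_0,\dots,d_L)$ is a map
$$x\mapsto W_L\sigma W_{L-1}\sigma\cdots\sigma W_1x,$$
where $W_i$ is a $d_i\times d_{i-1}$ matrix of **weights** and $\sigma$ raises each entry to the power $r$. The **neurovariety** $\mathcal V_{\mathbf d}$ is the Zariski closure of the set of these maps. Its **ambient space** consists of all $d_L$-tuples of forms of degree $r^{L-1}$ in $d_0$ variables.

**Definition 1.2.** An architecture is **filling** if its neurovariety is the ambient space. It is a **minimal filling architecture (MFA)** if, in addition, no other filling architecture is obtained from it by lowering hidden widths.

The weights at a hidden neuron can be rescaled without changing the map. Hence [KTB]
$$\dim\mathcal V_{\mathbf d}\leq\pi(\mathbf d):=\sum_{i=1}^Ld_id_{i-1}-\sum_{i=1}^{L-1}d_i.\tag{1}$$
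The **defect** is the amount by which $\dim\mathcal V_{\mathbf d}$ falls short of the smaller of $\pi(\mathbf d)$ and the ambient dimension.

Let $M_r(L)$ be the number of MFAs of depth $L$ with $d_0=2$ and $d_L=1$. In this case the ambient dimension is
$$N=D+1,\qquad D=r^{L-1}.$$

**Example 1.3.** Dao and Rodriguez [DR, Section 4.1] show that $M_2(L)=1,1,1,1,1,13$ for $L=2,\dots,7$. One of the thirteen MFAs of depth $7$ is not unimodal, which disproves a conjecture of Kileel, Trager, and Bruna [KTB].

**Question 1.4.** How fast does $M_r(L)$ grow with the depth?

Every MFA with $d_0=2$ satisfies [DR, Appendix C.2]
$$d_i\leq r^i+1\qquad(1\leq i\leq L-1),\tag{2}$$
and this gives an upper bound. A good lower bound is harder, because it requires locating the filling threshold precisely enough to detect a few neurons in an early layer. Even knowing the threshold within a constant factor would not suffice.

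The expected dimension is known to be attained when $r$ is large compared with the widths, and for certain special width profiles [FRWY, UBDC, MM]. For two inputs, those results cover only widths that are at most linear in $r$. Filling at fixed $r$ forces some widths to be exponential in $L$.

**Remark 1.5.** The dimension of a neurovariety is the generic rank of a Jacobian with integer coefficients, so we may and do use complex weights. We set $x=(1,t)$ and identify binary forms of degree $m$ with the space $P_m$ of polynomials in $t$ of degree at most $m$. Throughout, $r\geq2$ is fixed, $L$ is sufficiently large in terms of $r$, and implied constants depend only on $r$.

## 2. The Count: $r^{3L^2/8}$

Call an MFA **lean** if it has at most $2N$ weights. All thirteen MFAs of depth $7$ in Example 1.3 are lean. Our main result answers Question 1.4.

**Theorem 2.1.** *The number of MFAs satisfies*
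$$r^{3L^2/8-O(L\log L)}\leq M_r(L)\leq r^{L^2/2}.$$
*In particular, $M_r(L)=N^{\Theta(\log N)}$. The number of lean MFAs is $r^{3L^2/8+O(L\log L)}$, and so is the number of lean MFAs that are not unimodal.*

We show (i) that parameter counting almost decides filling on a large family of architectures, in Theorem 2.3, and (ii) that many members of this family lie close to an MFA, in Lemma 2.4. To define the family, put
$$\lambda=\lceil30\log_rL\rceil,\qquad n=L-2-\lambda,\qquad B_i=\min\{r^i/L^3,\sqrt N\},\qquad w=L^{40},\qquad w'=L^{110}.$$
The exponents of $L$ are not optimized.

**Definition 2.2.** An architecture of depth $L$ is **regular** if

- $d_i=r^i+1$ for $0\leq i\leq\lambda$;
- $B_i/L\leq d_i\leq B_i$ for $\lambda<i\leq n$;
- $d_{n+1}=w$, $\ d_{n+2}=\dots=d_{L-1}=w'$, and $d_L=1$.

**Theorem 2.3.** *Every regular architecture satisfies*
$$\min\{N,\ \pi(\mathbf d)-L^{221}\}\leq\dim\mathcal V_{\mathbf d}\leq\min\{N,\ \pi(\mathbf d)\}.$$

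Since $L=O(\log N)$, the error is polylogarithmic in the ambient dimension. Theorem 2.3 is proved in Sections 3 and 4.

A **seed** is a regular architecture $\mathbf s$ with
$$s_{n-4}=s_{n-2}=s_{n-1}=\lfloor0.9\sqrt N\rfloor,\qquad s_n=\lceil\sqrt N/L\rceil,$$
and $s_i\leq2B_i/L$ for all other $i$ with $\lambda<i<n$.

**Lemma 2.4.** *For every seed $\mathbf s$ there is a nonunimodal MFA $\mathbf d'$ with $N+O(\sqrt N)$ weights such that $|d_i'-s_i|\leq2L^{221}$ for all $i\neq n$.*

*Proof.* We have $\pi(\mathbf s)=0.81N+O(N/L)$. Let $T=N+2L^{221}$ and start with $\mathbf d=\mathbf s$. For $i=n,n-1,\dots,\lambda+1$ in turn, raise $d_i$ as far as possible subject to $\pi(\mathbf d)\leq T$. Raising $d_i$ by one adds $d_{i-1}+d_{i+1}-1$ to $\pi$.

The first step gives $d_n=(19/90+o(1))\sqrt N\leq B_n$. Suppose that $\mathbf d$ is regular after layer $i+1$ has been treated. Then
$$T-\pi(\mathbf d)<d_i+d_{i+2}\leq(r+1)B_{i+1},$$
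while each neuron added to layer $i$ increases $\pi$ by at least $B_{i+1}/L$. So $d_i$ grows by at most $(r+1)L$, and $\mathbf d$ stays regular. At the end,
$$T-\pi(\mathbf d)<d_\lambda+d_{\lambda+2}=O(L^{30}).$$
By Theorem 2.3, $\mathbf d$ is filling.

Choose an MFA $\mathbf d'\leq\mathbf d$. By (1), $\pi(\mathbf d')\geq N$. Removing a neuron lowers $\pi$ by at least one, so at most $2L^{221}$ neurons have been removed. This proves the bound on $|d_i'-s_i|$. That bound gives $d'_{n-4}>d'_{n-3}<d'_{n-2}$, so $\mathbf d'$ is not unimodal. Its number of weights is at most $T+\sum_id_i=N+O(\sqrt N)$. ∎

*Proof of Theorem 2.1.* In all but $O(\log L)$ layers, a seed has at least
$$\lfloor B_i/L\rfloor=r^{\min\{i,L/2\}-O(\log L)}$$
possible widths, and these can be chosen independently. Since $\sum_{i<L}\min\{i,L/2\}=3L^2/8+O(L)$, there are $r^{3L^2/8-O(L\log L)}$ seeds. In Lemma 2.4, a given MFA arises from at most $(4L^{221}+1)^L=r^{O(L\log L)}$ seeds. This proves all the lower bounds.

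By (2), $M_r(L)\leq\prod_{i=1}^{L-1}(r^i+1)\leq r^{L^2/2}$.

For lean MFAs, (2) leaves $r^{L^2/8+O(L)}$ choices for the layers $i\leq L/2$. Group the remaining hidden layers into consecutive pairs, with at most one layer left over. That layer has at most $N$ possible widths. Each pair satisfies $d_id_{i+1}\leq2N$ and therefore has $O(N\log N)$ possible values. There are at most $L/4$ pairs, so the total is at most $r^{3L^2/8+O(L\log L)}$. ∎

## 3. The Dimension of the Wide Layers

Fix a regular architecture $\mathbf d$. In this section we show that its truncation $(d_0,\dots,d_{n+1})$ has small defect.

Write $f_{i,a}\in P_{r^{i-1}}$ for the input of neuron $a$ in layer $i$, and $g_{i,a}=f_{i,a}^r$ for its output. Let $G_i$ be the span of the $g_{i,a}$. Thus $\mathcal V_{(d_0,\dots,d_i)}$ is the closure of the set of tuples $(f_{i,a})_a$.

### 3.1 Available subspaces

We first construct some special points of these neurovarieties.

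**Definition 3.1.** A subspace $S\subseteq P_{r^i}$ is **available at layer $i$** if $S^{\oplus s}\subseteq\mathcal V_{(d_0,\dots,d_i,s)}$ for every $s\geq1$.

Subspaces of available spaces are available, and $P_1$ is available at layer $0$.

**Lemma 3.2.** *Let $S$ be available at layer $i-1$. The span of at most $d_i$ $r$th powers of elements of $S$ is available at layer $i$. So is the span of at most $d_i/2^{r-1}$ products of $r$ elements of $S$.*

*Proof.* For every $s\times d_i$ matrix $W$, the map $f\mapsto W\sigma(f)$ sends $\mathcal V_{(d_0,\dots,d_i)}$ into $\mathcal V_{(d_0,\dots,d_i,s)}$. This gives the first statement. By polarization, a product of $r$ elements of $S$ is a linear combination of $2^{r-1}$ $r$th powers of elements of $S$. ∎

The next proof uses the baby steps and giant steps of Paterson and Stockmeyer [PS]. Let $i_0$ be the largest index with $r^{i_0}\leq L^3\sqrt N$, so that $\sqrt N/r<B_{i_0}\leq\sqrt N$.

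**Lemma 3.3.**

1. *For $\lambda\leq i\leq i_0$, every subspace of $P_{r^i}$ of dimension at most $B_i/L^7$ is available at layer $i$.*
2. *For $\lambda\leq i\leq n$, the span of $P_{L^8}$ and any $q\leq B_i/(2rL^7)$ powers $(t-x_a)^{r^i}$ is available at layer $i$.*
3. *Every subspace of $P_{r^{n+1}}$ of dimension at most $L^3$ is available at layer $n+1$.*

*Proof.* By Lemma A.1, $P_{r\mu}$ is spanned by $r\mu+1$ $r$th powers of elements of $P_\mu$. Hence all of $P_{r^i}$ is available at layer $i$ for $i\leq\lambda$.

(1) Let $R$ be the power of $r$ with $L^5\leq R<rL^5$. For $\lambda\leq i\leq i_0$, put $\mu_i=r^i/R$ and
$$S_i=P_{\mu_i}+t^{r^i-\mu_i}P_{\mu_i}+\langle t^{j\mu_i}:0\leq j\leq R\rangle.$$
For $i>\lambda$, this space is spanned by $2\mu_i+R+3$ $r$th powers of elements of $S_{i-1}$. That number is at most $r^i/L^4\leq d_i$. By induction, every $S_i$ is available.

For $0\leq j\leq(r-1)R$, the monomial $t^{j\mu_{i-1}}$ is a product of $r-1$ elements of $S_{i-1}$. The spaces $t^{j\mu_{i-1}}S_{i-1}$ together contain all monomials with exponents in $[0,(r-1)r^{i-1}]$ or in $[r^{i-1},r^i]$. So every element of $P_{r^i}$ is a sum of at most $rR=O(L^5)$ products of $r$ elements of $S_{i-1}$. Now apply Lemma 3.2 with $d_i\geq B_i/L$.

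(2) For $i\leq i_0$ this follows from (1). For $i>i_0$, use (1) at layer $i_0$. Carrying the space through each later layer takes $q+rL^8+1\leq\sqrt N/L$ neurons.

(3) Factor each basis element into $r^{n+1-i_0}$ elements of $P_{r^{i_0}}$. The total number of factors is $O(\sqrt N/L^{30})$, so their span is available at layer $i_0$ by (1). Multiply them $r$ at a time. This takes at most $2^{r-1}L^3r^{n+1-i}\leq d_i$ neurons in layer $i$, for $i_0<i\leq n+1$. ∎

### 3.2 A Wronskian estimate

First-order variations of $g_{i,a}$ lie in the space
$$U_{i,a}=f_{i,a}^{r-1}P_{r^{i-1}}.$$
We show that these spaces are well spread modulo $G_i$. The method is the Wronskian count used by Guruswami and Kopparty to construct subspace designs [GK]. Here we need a bound in terms of $\dim Y/G_i$ rather than $\dim Y$.

**Lemma 3.4.** *Let $2\lambda\leq i\leq n$ and $m=r^i$. For generic weights, $\dim G_i=d_i$, and every subspace $G_i\subseteq Y\subseteq P_m$ with $\rho:=\dim Y/G_i\leq m/16$ satisfies*
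$$\sum_a\big(\dim(Y\cap U_{i,a})-1\big)\leq L^{17}\rho.\tag{3}$$
*In particular, $G_i\cap U_{i,a}=\mathbb Cg_{i,a}$.*

*Proof.* Put $s=d_i$, so that $L^{56}\leq s\leq m/L^3$.

*Reduction to one point.* It suffices to prove (3) with right-hand side $L^{17}(\rho+1)/2$. This is clear for $\rho\geq1$. For $\rho=0$ and generic weights, the $s$ summands are equal by the symmetry among the neurons. Since $s>L^{17}$, the weaker bound forces them to vanish.

Among tuples $(f_{i,a})_a$ with independent $r$th powers, the weaker statement is a Zariski open condition. Indeed, intersection dimensions are upper semicontinuous, and $Y$ ranges over Grassmannians, which are projective. So it suffices to find one point of $\mathcal V_{(d_0,\dots,d_i)}$ at which it holds.

*Choice of the point.* Let $c=L^8$ and
$$E=\langle t^j,\ t^{jL^4}:0\leq j\leq L^4\rangle\subseteq P_c.$$
The $r$th powers of elements of $E$ span a space containing $P_c$. Hence $c-1$ general such powers are independent modulo $(t^c)^{r-1}$. Since $t^c\in E$, semicontinuity shows that general $\varphi_1,\dots,\varphi_c\in E$ satisfy
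$$\{\varphi_l^r:l\neq j\}\text{ is independent modulo }\varphi_j^{r-1},\quad\text{for each }j.\tag{4}$$
In particular, $\varphi_1^r,\dots,\varphi_c^r$ are independent.

Let $q=\lceil s/c\rceil$ and $M=(r-1)r^{i-2}$. Choose distinct points $x_1,\dots,x_q$ that are not roots of any $\varphi_j$. Apply Lemma 3.3(2) at layer $i-2$, and then Lemma 3.2. This shows that $\sum_a(t-x_a)^ME$ is available at layer $i-1$, because it is spanned by $O(B_i/L^4)$ products.

We may therefore take as our point any $s$ of the polynomials
$$f_{aj}=(t-x_a)^M\varphi_j.$$
Suppose that $c_a$ of them have first index $a$, and let $H_a$ be the span of their $r$th powers. Then $\dim H_a=c_a$ and $H_a\subseteq(t-x_a)^{rM}P_{rc}$. Since $q(rc+1)\leq rM$, Lemma A.1 shows that $G=\sum_aH_a$ has dimension $s$.

*The count.* Let $Y\supseteq G$ have dimension $s+\rho\leq m/8$. Let $Y_a\supseteq H_a$ consist of the elements of $Y$ divisible by $(t-x_a)^{(r-1)M}$, and put $\kappa_a=\dim Y_a/H_a$. The space $Y\cap f_{aj}^{r-1}P_{m/r}$ lies in $Y_a$. By (4), it meets $H_a$ only in $\mathbb Cf_{aj}^r$. So the left-hand side of (3) is at most $c\sum_a\kappa_a$.

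We apply Lemma A.2 to the Wronskian of $Y$. The elements of $G$ have $s$ distinct degrees, all at most $rM+rc$. Hence the Wronskian has degree at most
$$s(rM+rc-s+1)+\rho m.$$
At $x_a$ it vanishes to order at least
$$c_a(rM-s-\rho)+\kappa_a\big((r-1)M-s-\rho\big).$$
Sum over $a$ and use $(r-1)M\geq m/4$. This gives
$$\frac m8\sum_a\kappa_a\leq s(rc+1)+\rho(m+s).$$
Therefore $c\sum_a\kappa_a\leq8c(rc+1+2\rho)\leq L^{17}(\rho+1)/2$. ∎

### 3.3 The kernel of the Jacobian

**Proposition 3.5.** $\dim\mathcal V_{(d_0,\dots,d_{n+1})}\geq\pi(d_0,\dots,d_{n+1})-L^{120}$.

*Proof.* Take generic weights, and use dots for derivatives along a tangent vector $(\dot W_1,\dots,\dot W_{n+1})$. We first claim that, for $2\lambda<i\leq n$,
$$\dot f_{i+1,b}\in G_i\text{ for all }b\quad\Longrightarrow\quad\dot g_{i,a}\in G_i\text{ for all }a.\tag{5}$$

Put $m=r^i$. Let $K\subseteq\bigoplus_a(U_{i,a}+G_i)/G_i$ be the space of all tuples $(\dot g_{i,a}\bmod G_i)_a$. It depends only on $W_1,\dots,W_i$, and counting their entries gives $\dim K\leq\tau:=2LB_i^2$. A row vector $v$ defines a map
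$$\operatorname{ev}_v:K\to P_m/G_i,\qquad(u_a)_a\mapsto\sum_av_au_a.$$
Statement (5) says that the maps given by the rows of $W_{i+1}$ have no common kernel.

Let $K'\subseteq K$ be any subspace. Let $K'_a$ be the space of $a$th components of those elements of $K'$ whose earlier components vanish. Then $\sum_a\dim K'_a=\dim K'$. For such an element $u$ and for $v=(\varepsilon,\varepsilon^2,\dots)$, we have $\varepsilon^{-a}\operatorname{ev}_v(u)\to u_a$ as $\varepsilon\to0$. Thus the generic rank of $\operatorname{ev}_v$ on $K'$ is at least the dimension of $\sum_aK'_a$.

Write $\sum_aK'_a=Y/G_i$. Then $\dim K'_a\leq\dim(Y\cap U_{i,a})-1$. By Lemma 3.4, the generic rank is therefore at least
$$\min\{m/16,\ L^{-17}\dim K'\}.$$
Imposing general rows one at a time, we find that the common kernel is zero after at most
$$16\tau/m+L^{17}\ln\tau+1$$
rows. For $i<n$, this is at most $32B_i/L^2+O(L^{18})\leq d_{i+1}$. For $i=n$, it is $O(L^{31})\leq w$. This proves (5).

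Now take a tangent vector in the kernel of the Jacobian, so that $\dot f_{n+1,b}=0$ for all $b$. Whenever the hypothesis of (5) holds, we get $\dot g_{i,a}\in G_i\cap U_{i,a}=\mathbb Cg_{i,a}$, and hence
$$\dot f_{i,a}=c_{i,a}f_{i,a}\in G_{i-1}$$
for some scalars $c_{i,a}$. By downward induction, this holds for all $2\lambda<i\leq n$.

Suppose that all $c_{i,a}$ vanish and that $\dot W_1=\dots=\dot W_{2\lambda}=0$. Then all $\dot f_{i,a}$ and $\dot g_{i,a}$ vanish. For $i>2\lambda$, each row of $\dot W_i$ is then a relation among the independent polynomials $g_{i-1,a}$, so $\dot W_i=0$. The first $2\lambda$ matrices have at most $L^{120}$ entries. Hence the kernel has dimension at most $\sum_{i=1}^nd_i+L^{120}$. ∎

## 4. Passing Through the Narrow Layers

It remains to show that the last $\lambda$ hidden layers can combine $w$ polynomials into one with almost no loss of dimension. This uses very little about the earlier layers.

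In this section, put $m=r^{n+1}$ and $k=r^\lambda$, so that $D=km$. Let $J$ be the least power of $r$ with $2^J\geq m$, and put
$$u=J^2+J,\qquad e=2u.$$
Then $J=O(L)$ divides $k$, and $e\leq L^3$.

**Proposition 4.1.** *Let $X\subseteq P_m^{\oplus w}$ be an irreducible variety that is stable under scaling its last $w-e$ components. Suppose that its projection to the first $e$ components is dominant. Then some form $\Phi$ of degree $k$, computed by the architecture $(w,w',\dots,w',1)$ with $\lambda$ hidden layers, satisfies*
$$\dim\overline{\Phi(X)}\geq\min\{N,\ \dim X-e\}.$$

The first $e$ components will account for the lowest and highest coefficients of the output. These form the space
$$\Omega=\langle t^\gamma:0\leq\gamma\leq um\ \text{ or }\ D-um\leq\gamma\leq D\rangle,\qquad\dim\Omega=em+2.$$
The other components will be multiplied by sums of polynomials of the following kind.

**Definition 4.2.** A **progression** is a polynomial
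$$h=\sum_{\substack{0\leq\nu<D-um\\ \nu\equiv\beta\ (\mathrm{mod}\ p)}}(\xi t)^\nu,$$
where $p$ is a prime, $\beta$ is an integer, and $\xi\in\mathbb C$.

The next proof separates exponents by reducing them modulo a small prime. This is a standard device in polynomial identity testing; compare [KS].

**Lemma 4.3.** *Let $Z\subseteq P_m$ be a subspace, and let $\Lambda$ be a space of linear functionals on $P_D$ that vanish on $\Omega$. Suppose that both have dimension at least $s\geq1$. Then, for some progression $h$, the pairing $(z,\psi)\mapsto\psi(zh)$ on $Z\times\Lambda$ has rank at least $s/(CL^2)$, where $C$ depends only on $r$.*

*Proof.* Choose $s$ elements of $Z$ with distinct lowest exponents, and call the set of these exponents $A$. Write functionals in the basis dual to the monomials. Choose $s$ elements of $\Lambda$ with distinct highest indices, and call the set of these indices $\Gamma$. Normalize all these extreme coefficients to be $1$.

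Since $\Lambda$ vanishes on $\Omega$, we have $0\leq\gamma-\alpha<D-um$ for all $\alpha\in A$ and $\gamma\in\Gamma$. As $\xi\to\infty$, the corresponding entry of the pairing is
$$\xi^{\gamma-\alpha}\big(\chi_{\gamma\alpha}+O(\xi^{-1})\big),$$
where $\chi_{\gamma\alpha}=1$ if $\gamma-\alpha\equiv\beta\pmod p$, and $\chi_{\gamma\alpha}=0$ otherwise. Rescaling rows and columns shows that the pairing has rank at least $\operatorname{rank}\chi$ for large $\xi$.

There are at most $s^2$ unordered pairs within $A$ or within $\Gamma$. The difference of each pair has at most $\log_2D$ prime divisors. So one of the first $2s\lceil\log_2D\rceil$ primes divides at most $s/2$ of these differences. Call this prime $p$. Chebyshev's estimate and $s\leq N$ give $p=O(sL^2)$.

Delete one member of each pair whose difference is divisible by $p$. This leaves sets $A'$ and $\Gamma'$ of size at least $s/2$, each with distinct residues modulo $p$. On $\Gamma'\times A'$, the matrix $\chi$ has at most one nonzero entry in each row and column. For some $\beta$, it has at least $s^2/(4p)$ nonzero entries. ∎

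Let $I=\{0,\dots,u-1\}\cup\{k-u,\dots,k-1\}$. Name the first $e$ variables $z_j$, for $j\in I$, and name the others $y_a$. Define $z^*\in P_m^{\oplus e}$ as follows:

- $z_0^*=1$ and $z_{k-1}^*=t^m$;
- $z_{l+1}^*=t^{2^l}$ for all $l\geq0$ with $2^l<m$;
- all other $z_j^*$ are $0$.

Every $t^\nu$ with $0\leq\nu<m$ is then the value at $z^*$ of a monomial of degree $J$.

Call a form of degree $k$ **simple** if it is a product of $k/J$ forms of degree $J$, each with at most two terms.

**Lemma 4.4.**

1. *A sum of at most $w'/(2^rk)$ simple forms is computed by $(w,w',\dots,w',1)$ with $\lambda$ hidden layers.*
2. *For every progression $h$, there is a form $H(z)$ of degree $k-1$ with $H(z^*)=h$ such that $y_aH(z)$ is a sum of at most $k(J+1)$ simple forms.*

*Proof.* (1) Compute the monomials of degree $J$ by multiplying $r$ factors at a time. Form the binomials in the next weight matrix, and continue multiplying $r$ factors at a time. This takes $\log_rk=\lambda$ layers. Each layer computes at most $2k$ products per simple form, and each product takes $2^{r-1}$ neurons.

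(2) Split $h$ according to the intervals of exponents $[jm,(j+1)m)$, for $0\leq j<k-u$. Split each part into at most $J+1$ runs of consecutive terms whose lengths are powers of two. A run of length $2^l$ equals
$$(\xi t)^\nu\prod_{i=0}^{l-1}\big(1+(\xi t)^{p2^i}\big),$$
where $l\leq J$ and each $p2^i<m$.

Each factor of the product is the value at $z^*$ of a binomial of degree $J$. Also, $t^\nu$ is the value of a monomial of degree $j+J\leq k-1-J^2$. Multiply that monomial by $y_a$ and by a power of $z_0$ to reach degree $k-lJ$. Together with the $l$ binomials, this gives a simple form. ∎

*Proof of Proposition 4.1.*

*A limit of tangent spaces.* The smooth points of $X$ at which the projection $(z,y)\mapsto z$ is a submersion have dense image. Choose a sequence of them with $z\to z^*$. At each point, the tangent space is the direct sum of the graph of a linear map $\dot z\mapsto\dot y$ and a subspace of $\{\dot z=0\}$. After passing to a subsequence, the latter subspaces converge to a space $K$, with
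$$\dim K=\dim X-e(m+1).$$
Now scale $y$ by factors that tend to zero sufficiently fast. The points then converge to $(z^*,0)$, and their tangent spaces converge to $P_m^{\oplus e}\oplus K$. By semicontinuity, $\dim\overline{\Phi(X)}$ is at least the rank of $d\Phi_{(z^*,0)}$ on this limit space.

*The outer coefficients.* Let
$$\Phi_0=z_0^k+z_{k-1}^k+\eta\sum_{j\in I\setminus\{0,k-1\}}z_j\,z_0^{k-1-j}z_{k-1}^j.$$
Its differential at $z^*$ is
$$k\dot z_0+kt^{(k-1)m}\dot z_{k-1}+\sum_{j\in I\setminus\{0,k-1\}}t^{jm}(\eta\dot z_j)+\eta\,Q(\dot z_0,\dot z_{k-1}).$$
Here $Q$ is linear and independent of $\eta$. It takes values in $P_{(J+2)m}\subseteq\Omega$, because $z_j^*=0$ for $J<j<k-1$. Use $\dot z_0$, $\dot z_{k-1}$, and the $\eta\dot z_j$ as coordinates. Without its last term, the map is then a fixed surjection onto $\Omega$. Hence, for small $\eta\neq0$, the image of $d\Phi_0$ is exactly $\Omega$.

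*The remaining coefficients.* We look for $\Phi=\Phi_0+\sum_ay_aH_a(z)$. Put $h_a=H_a(z^*)$. Since $y=0$, the rank of $d\Phi$ on the limit space is $\dim\Omega+\operatorname{rank}\Theta$, where
$$\Theta:K\to P_D/\Omega,\qquad\dot y\mapsto\sum_ah_a\dot y_a.$$

Start with all $H_a=0$, and let
$$\delta=\min\{\dim\ker\Theta,\ \dim\operatorname{coker}\Theta\}.$$
If $\delta>0$, then for some $a$ the projection $Z$ of $\ker\Theta$ to the component $\dot y_a$ has dimension at least $\delta/w$. Apply Lemma 4.3 to $Z$ and the dual of the cokernel, and let $h$ be the resulting progression. Add a small nonzero multiple of $h$ to $h_a$, using Lemma 4.4(2). By Lemma A.3, this lowers $\delta$ by at least $\delta/(CwL^2)$.

After $O(wL^3)$ such steps, we have $\delta=0$. The rank of $d\Phi$ is then
$$\min\{N,\ \dim\Omega+\dim K\}\geq\min\{N,\ \dim X-e\}.$$
By Lemma 4.4, the width needed to compute $\Phi$ is $O(wL^3\cdot kJ\cdot k)=O(L^{104})$, which is less than $w'$. ∎

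*Proof of Theorem 2.3.* The upper bound follows from (1). For the lower bound, let $X=\mathcal V_{(d_0,\dots,d_{n+1},w)}$. This variety is irreducible and stable under $\mathrm{GL}_w$. By Lemma 3.3(3), it projects onto its first $e$ components. It also contains the image of $\mathcal V_{(d_0,\dots,d_{n+1})}$ under $\sigma$, which has finite fibers. So Proposition 3.5 gives
$$\dim X-e\geq\pi(\mathbf d)-\lambda(w')^2-L^{120}-e\geq\pi(\mathbf d)-L^{221}.$$

Take $\Phi$ from Proposition 4.1. The last weight matrix defining $X$ can be absorbed into the first weight matrix computing $\Phi$. Hence $\Phi(X)\subseteq\mathcal V_{\mathbf d}$, and the lower bound follows. ∎

## 5. Conclusion

The short lists of MFAs in small depth do not reflect the general situation. By Theorem 2.1, no algorithm can list all MFAs in time polynomial in the ambient dimension, since the list itself is too long. On the other hand, exhaustive search over the box (2) tests at most $M_r(L)^{4/3+o(1)}$ architectures. This limits what any pruning strategy, including the frontier search of [DR], can gain in a complete classification.

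We have determined the leading constant in the exponent only for lean MFAs. For all MFAs, our bounds place the limit points of $L^{-2}\log_rM_r(L)$ in $[3/8,1/2]$. We expect the limit to be $3/8$. By the counting argument in Section 2, this would follow if every MFA had at most $N^{1+o(1)}$ weights.

Two further questions remain. The first is the proportion of MFAs that are unimodal, which our error term $O(L\log L)$ is too coarse to determine. The second is the count for three or more inputs, where the Wronskian estimate needs a replacement.

## Appendix A: Powers, Wronskians, and Ranks

This appendix records three classical facts used above.

**Lemma A.1** (Jordan's lemma). *If $x_1,\dots,x_q$ are distinct and $q(c+1)\leq M+c+1$, then the sum $\sum_a(t-x_a)^MP_c$ is direct. In particular, any $M+1$ distinct powers $(t-x_a)^M$ form a basis of $P_M$.*

*Proof.* The apolarity pairing on $P_{M+c}$ is nondegenerate and satisfies $\langle(t-x)^{M+c},f\rangle=f(x)$. Differentiating in $x$ identifies $(t-x_a)^MP_c$ with the span of the functionals $f\mapsto f^{(j)}(x_a)$, for $0\leq j\leq c$. These $q(c+1)$ functionals are independent by Hermite interpolation. ∎

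**Lemma A.2.** *Let $Y$ be a space of polynomials of dimension $s$. Suppose that its nonzero elements have degrees $\delta_0<\dots<\delta_{s-1}$, and vanishing orders $o_0<\dots<o_{s-1}$ at a point $x$. Then the Wronskian of a basis of $Y$ is nonzero, has degree $\sum_l(\delta_l-l)$, and vanishes at $x$ to order $\sum_l(o_l-l)$. Each of these summands is nonnegative.*

*Proof.* Up to a scalar, the Wronskian does not depend on the basis. In a basis with distinct degrees, its highest coefficient is a nonzero multiple of a Vandermonde determinant. The same holds for its lowest coefficient at $x$ in a basis with distinct vanishing orders. ∎

**Lemma A.3.** *Let $\Theta$ and $\Theta'$ be linear maps between the same finite-dimensional spaces. Suppose that the map $\ker\Theta\to\operatorname{coker}\Theta$ induced by $\Theta'$ has rank $\rho$. Then*
$$\operatorname{rank}(\Theta+\varepsilon\Theta')\geq\operatorname{rank}\Theta+\rho$$
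*for all sufficiently small $\varepsilon\neq0$.*

*Proof.* Choose bases in which $\Theta=\operatorname{diag}(\mathrm{Id},0)$. The Schur complement of the upper left block of $\Theta+\varepsilon\Theta'$ is $\varepsilon(\Theta'_{22}+O(\varepsilon))$, and $\Theta'_{22}$ is the induced map. ∎
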